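# Ξ-Variational Inference with Arbitrary Potentials: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ξ-variational inference (Ξ-VI), introduced by Wu and Blei, replaces the independence constraint of mean-field inference by a penalty of weight $\lambda$ on total correlation. We ask how large $\lambda$ must be for Ξ-VI to be solvable to a local optimum on every graphical model of bounded degree, with no assumption on treewidth or on the strength, sign or convexity of the interactions. At tolerance $\varepsilon$, the threshold is of order $\log(1/\varepsilon)$ for pairwise interactions. For interactions of order $k\ge3$ it is $\varepsilon^{2-k}$, up to one logarithmic factor. Above the threshold we give a randomized polynomial-time algorithm, and below it we prove NP-hardness. The algorithm rests on a structural result: optimality in Ξ-VI forces the variational posterior to be weakly dependent, however strongly dependent the exact posterior is. We also find the threshold, up to a constant factor, for the one-step Sinkhorn correction in pairwise models of any degree.

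## 1 Introduction

Variational inference (VI) turns posterior inference into optimization. Let $f(\theta)=\ell(\mathbf x;\theta)+\log\pi(\theta)$ be the log joint density of a model with $D$ latent variables, and let $H$ denote entropy. VI maximizes $\mathrm{ELBO}(q)=\mathbb E_qf+H(q)$ over a family of distributions. Mean-field VI uses product distributions. Its global optimum is NP-hard to find, but coordinate ascent reaches an approximate local optimum in polynomial time on any graphical model.

Wu and Blei (2026) proposed to optimize over all distributions and to penalize dependence:

$$
\mathcal L(q)=\mathrm{ELBO}(q)-\lambda\,\Xi(q),\qquad \Xi(q)=\mathrm{KL}\Big(q\,\Big\|\,\prod_iq_i\Big).\tag{1.1}
$$

This gives exact inference at $\lambda=0$ and mean-field VI at $\lambda=\infty$. Their experiments suggest a computational transition near $\lambda=D$. Their polynomial-time guarantees require bounded treewidth or a low-rank-plus-sparse likelihood, conditions under which $\lambda=0$ is tractable too. They leave open how to solve Ξ-VI efficiently in high dimension.

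The difficulty is that the solution of (1.1) is itself a graphical model, with the original interactions divided by $1+\lambda$. High-temperature arguments therefore require $\lambda$ to grow with the strength of the interactions, and hence with the sample size. It is not clear that any fixed $\lambda$ makes inference easier on all models.

We show that one does, and we find how large it must be. Suppose each term of $f$ involves at most $k$ variables and each variable has boundedly many neighbors and values. The task is to find a solution that no change of $k$ marginals improves by more than $\varepsilon\le1/2$. For $\lambda\ge k$, our results are as follows.

| Order of interaction | NP-hard | Polynomial time |
|---|---|---|
| $k=2$ | $1+\lambda\le c\log(1/\varepsilon)$ | $1+\lambda\ge C\log(1/\varepsilon)$ |
| $k\ge3$ | $1+\lambda\le c\,\varepsilon^{2-k}$ | $1+\lambda\ge C\varepsilon^{2-k}\log(1/\varepsilon)$ |

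The constants depend on neither the dimension nor the potentials. Take $\varepsilon=1/D$, so that $D$ updates together are worth one nat. Then $\lambda\asymp D$ is the right order, up to a logarithm, for three-way interactions. For pairwise models the right order is $\log D$.

The idea is that optimization removes strong dependence. If the variational posterior makes a local pattern noticeably more likely than its factors do, then conditioning on that pattern improves the objective. Once no such improvement remains, the posterior satisfies Dobrushin's condition. We organize the ascent so that every intermediate distribution can also be sampled.

Section 2 defines local optima and presents the algorithm. Section 3 gives examples, Section 4 states the theory, and Section 5 discusses limitations. The proofs are in the appendices.

**Related Work.** The inner problem of Ξ-VI is multimarginal entropic optimal transport. General Sinkhorn bounds are exponential in $D$ (Lin et al., 2022). Polynomial bounds are known under bounded treewidth and low-rank-plus-sparse structure (Fan et al., 2022; Altschuler and Boix-Adserà, 2023), and pairwise costs are hard in general (Altschuler and Boix-Adserà, 2021). Those works take the marginals as given. We use the fact that Ξ-VI chooses them.

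Our form of the objective is mean-field Rényi inference (Minka, 2005; Li and Turner, 2016). The equivalence follows from a standard variational identity (van Erven and Harremoës, 2014).

General sampling guarantees constrain the model, through influences (Dobrushin, 1968; Bubley and Dyer, 1997), spectra (Eldan et al., 2022; Guo et al., 2026), or the structure of a phase (Paliy and Sohn, 2026). Without constraints, sampling is hard (Sly and Sun, 2014; Galanis et al., 2024). To our knowledge, ours is the first polynomial-time guarantee for Ξ-VI that restricts neither treewidth nor potentials.

Two ideas we use have precedents. Conditioning on an overrepresented pattern is the density-restoring step of Göös et al. (2016). The inequality (2.4) that drives it is a case of entropic independence (Anari et al., 2022).

## 2 Ξ-variational inference on graphical models

**Assumption 1 (Graphical model).** Each $\theta_i$ takes at most $N$ values. The function $f=\sum_cf_c$ is a sum of real-valued tables, each involving at most $k\ge2$ variables. Variables in a common table are neighbors, and each variable has at most $\Delta\ge1$ neighbors.

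We write $\partial i$ for the neighbors of $i$, and set $B_i=\{i\}\cup\partial i$ and $L=\sum_c(\max f_c-\min f_c)$. Running times count arithmetic operations.

### 2.1 The objective and its local optima

Let $\lambda>0$, $\beta=1/(1+\lambda)$ and $\alpha=1-\beta$. For a product distribution $m=\prod_im_i$, define

$$
Z(m)=\sum_\theta e^{\beta f(\theta)}m(\theta)^\alpha,\qquad q_m=\frac{e^{\beta f}m^\alpha}{Z(m)},\qquad \Phi(m)=\frac1\beta\log Z(m).\tag{2.1}
$$

By the Gibbs variational principle,

$$
\Phi(m)=\max_q\{\mathrm{ELBO}(q)-\lambda\,\mathrm{KL}(q\|m)\},\tag{2.2}
$$

with unique maximizer $q_m$. Since $\Xi(q)=\min_m\mathrm{KL}(q\|m)$, we have $\max\Phi=\max\mathcal L$ and $\mathcal L(q_m)\ge\Phi(m)\ge\mathrm{ELBO}(m)$.

**Definition 1.** A product distribution $m$ is an *$(\varepsilon,r)$-local optimum* if $\Phi(m')\le\Phi(m)+\varepsilon$ whenever $m'$ differs from $m$ in at most $r$ factors.

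For $r=1$ and $\lambda\to\infty$, this is the stopping rule of mean-field coordinate ascent. For finite $\lambda$, the competitor may also reoptimize the entire joint distribution. In particular, $\mathcal L(q)\le\mathcal L(q_m)+\varepsilon$ for every $q$ whose marginals agree with $m$ outside $r$ coordinates.

Conditioning has an explicit effect on $\Phi$. For a product set $A$ with $m(A)>0$,

$$
q_{m(\cdot\mid A)}=q_m(\cdot\mid A),\qquad \Phi\big(m(\cdot\mid A)\big)-\Phi(m)=\frac1\beta\log\frac{q_m(A)}{m(A)^\alpha}.\tag{2.3}
$$

So an $(\varepsilon,r)$-local optimum satisfies

$$
q_m(\theta_S)\le e^{\beta\varepsilon}m(\theta_S)^\alpha\qquad\text{for }|S|\le r.\tag{2.4}
$$

### 2.2 Coordinate ascent with repair

Fix $\tau\in(0,1/e]$ and set

$$
\gamma=\frac{\tau^{k-2}}{24(3\Delta)^k}.
$$

We use three properties of a product distribution $m$.

- It is *$\tau$-regular* if every nonzero $m_i(a)$ is at least $\tau$.
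- It is *balanced* if $q_m(\theta_{B_i})\le(1+2\gamma)m(\theta_{B_i})$ and $q_m(\theta_i)\ge(1-2\gamma)m_i(\theta_i)$ for all $i$ and $\theta$.
- Variable $i$ is *$s$-weak* for $m$ if $q_m(\theta_i\mid\theta_{-i})\le(1+s)m_i(\theta_i)$ throughout the support of $m$.

Balance concerns marginals, which the objective controls. Weakness concerns worst-case conditionals, which control sampling. The first algorithm restores balance.

**Algorithm 1 (Repair).** Repeat the following until neither step applies, using estimates of the marginals of the current $q_m$.

1. *Pin.* If $q_m(\theta_{B_i})>(1+\frac32\gamma)m(\theta_{B_i})$ for some pattern $\theta_{B_i}$, condition $m$ on that pattern.
2. *Delete.* If $q_m(\theta_j=b)<(1-\frac32\gamma)m_j(b)$, condition $m$ on $\theta_j\ne b$. If the remaining values of $\theta_j$ had total mass below $1/2$ in the input, then *freeze* $j$ by conditioning on a value that maximizes $q_m(\theta_j)/m_j(\theta_j)$.

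**Algorithm 2 (Ξ-VI with repair).** Start from a $\tau$-regular $m^0$.

1. Let $M=\lceil40\Delta(L+\log(1/\tau))\rceil$. For $t=1,\dots,M$, run Repair with $t\beta/M$ in place of $\beta$.
2. While a $\tau$-regular update of at most $r$ factors is found with estimated gain at least $\varepsilon/2$, apply it and run Repair.
3. Return $m$, and sample $q_m$ with the random-scan Gibbs sampler.

Appendix B specifies the estimates and the search in step 2.

## 3 Examples

### 3.1 Ising models

Let $f=J\sum_{i\sim j}\theta_i\theta_j$ on a $\Delta$-regular graph, with $\theta_i=\pm1$ and $0<J\le1/\Delta$. The mean-field optimum is the uniform distribution $m$. The high-temperature expansion and McDiarmid's inequality give

$$
\frac{D\Delta}{2\beta}\log\cosh(\beta J)\le\Phi(m)-\mathrm{ELBO}(m)\le\frac{\beta D\Delta^2J^2}2.
$$

Coupling these marginals therefore gains $O(1)$ at $\lambda=D$, and an amount linear in $D$ at constant $\lambda$. For fixed $\varepsilon$, Theorem 3 below applies at one constant $\lambda$ to all couplings and fields, including low-temperature spin glasses.

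### 3.2 Graph coloring

Let $f=-J\sum_{i\sim j}\mathbf 1\{\theta_i=\theta_j\}$ with $N>\Delta$ colors on the same graph, and let $J\to\infty$. Adjacent mean-field factors must have disjoint supports, so the mean-field ELBO is at most $D\log(N/2)$. For uniform $m$, the distribution $q_m$ is the exact posterior, and greedy coloring gives

$$
\Phi(m)\ge D\log N+(1+\lambda)D\log(1-\Delta/N).
$$

When $N\gg\lambda\Delta$, the Ξ-VI optimum thus removes almost all of a mean-field error of order $D$. This is compatible with our condition on $\lambda$, which is logarithmic in $N$.

## 4 Computational Theory

### 4.1 Polynomial time above the threshold

The structural result involves no bound on the potentials.

**Proposition 2.** Under Assumption 1, if $m$ is $\tau$-regular and balanced, then every variable is $\frac1{16\Delta}$-weak.

**Theorem 3.** Let Assumption 1 hold. Let $\varepsilon\in(0,1]$, $r\ge1$ and $\tau=\varepsilon/(16rN)$, and suppose

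$$
1+\lambda\ge32\,(3\Delta)^{k+1}\,\tau^{2-k}\log(1/\tau).\tag{4.1}
$$

From any $\tau$-regular $m^0$, with probability at least $1-\delta$, Algorithm 2 returns a product distribution $m$ such that:

1. $m$ is an $(\varepsilon,r)$-local optimum;
2. $\mathcal L(q_m)\ge\mathrm{ELBO}(m^0)$;
3. the Gibbs sampler for $q_m$ is within $\delta$ in total variation after $\lceil2D\log(D/\delta)\rceil$ steps.

For fixed $\Delta$, $r$ and $N$, the running time is polynomial in $D$, $L$, $\lambda$, $1/\varepsilon$ and $\log(1/\delta)$. For $r=1$ its dependence on $N$ is $N^{O(\Delta)}$.

As in mean-field coordinate ascent, $L$ bounds the number of improving steps. It does not enter (4.1).

For pairwise models, (4.1) is logarithmic in $N$, so we can discretize continuous parameters. Below, $C$ is a universal constant.

**Corollary 4 (Continuous parameters).** Let $\Theta=[-1,1]^D$, with integrals in (2.1). Suppose $f$ is a sum of one- and two-variable terms on a graph of degree at most $\Delta$, each $G$-Lipschitz in $\ell_1$, with $G\ge1$. If $\lambda\ge C\Delta^3\log(2GD/\varepsilon)$, then an $(\varepsilon,1)$-local optimum can be found in randomized time $(2GD/\varepsilon)^{O(\Delta)}\mathrm{poly}(\lambda)$.

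This covers, for example, linear regression with a sparse Gram matrix and multimodal log-Lipschitz priors. When $G$ is polynomial in the sample size $n$, the required $\lambda$ is logarithmic in $n$.

The structural result also applies to the exact Ξ-variational posterior.

**Corollary 5 (Global optimizers).** Let Assumption 1 hold with $k=2$, and let $\lambda\ge C\Delta^3\log(2DN/\delta)$ with $\delta\in(0,1)$. Every maximizer of (1.1) is within $\delta$ in total variation of its restriction to a product set on which the Gibbs sampler mixes in $O(D\log D)$ steps.

### 4.2 Hardness below the threshold

**Theorem 6.** For every $k\ge2$ there are constants $\Delta_k$ and $c_k>0$ with the following property. Suppose $\lambda\ge k$ and

$$
1+\lambda\le\begin{cases}c_2\log(1/\varepsilon),&k=2,\\ c_k\,\varepsilon^{2-k},&k\ge3.\end{cases}\tag{4.2}
$$

From a 3-SAT formula with $n$ clauses, one can construct in time $\mathrm{poly}(n,\lambda)$ a model of order $k$ with $N=4$, $\Delta\le\Delta_k$, $D=O(n)$ and $L=\mathrm{poly}(n,\lambda)$, such that satisfiability can be read off from the factors of any $(\varepsilon,k)$-local optimum.

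Under (4.2), the guarantee of Theorem 3 with $r=k$ would therefore imply $\mathrm{NP}=\mathrm{RP}$. Under the exponential time hypothesis (Impagliazzo et al., 2001), no deterministic algorithm runs in time $2^{o(D)}\mathrm{poly}(L)$. Theorems 3 and 6 give the table in Section 1.

### 4.3 The one-step correction

In practice, Wu and Blei fix pseudomarginals $m$ and solve only the inner problem

$$
q^\star=\arg\max_{q\,:\,q_i=m_i\ \forall i}\big\{\mathbb E_qf-(1+\lambda)\mathrm{KL}(q\|m)\big\}.\tag{4.3}
$$

Call $m$ *settled* if $\mathrm{ELBO}(m)$ cannot be increased by conditioning on the values of two adjacent variables, or by conditioning on the absence of one value. These moves shrink supports and preserve $\tau$-regularity. So any pseudomarginals can be settled in at most $ND$ explicit moves, each of which improves the mean-field ELBO.

**Theorem 7.** Let Assumption 1 hold with $k=2$.

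1. Suppose $m$ is settled and $\tau$-regular, and $1+\lambda\ge40\Delta\log(e/\tau)$. A Sinkhorn algorithm with Gibbs sampling finds, with high probability, an efficiently samplable $q$ with $\mathrm{KL}(q^\star\|q)\le\delta$. Its running time is $\mathrm{poly}(D,N,1/\tau,1/\delta)$, uniformly in $\Delta$ and the potentials.
2. Fix $\Delta\ge3$, an even $N$, and $\lambda$ with $1+\lambda\le\Delta\log N$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm has this guarantee, even when $m$ is uniform and settled.

With uniform weights on $N$ design points, the threshold is therefore of order $\Delta\log N$. In particular, $\lambda\asymp D\log N$ suffices for linear regression with any design and any noise level.

## 5 Discussion

A finite penalty on total correlation gives Ξ-VI the guarantee that mean-field VI has: a local optimum can be computed on every bounded-degree model. The penalty needed depends on the tolerance and the order of the interactions, and not on their strength. In the worst case the tradeoff is abrupt, with exponential cost below the threshold and polynomial cost above it.

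The results have limits. The guarantee is local, which cannot be avoided: since $0\le\max\Phi-\max f\le D\log N$, global optimization is NP-hard at every $\lambda$. The hardness theorem uses updates of $k$ factors and does not cover $r=1$. For $k\ge3$, a logarithmic factor separates the bounds. Finally, the constants in (4.1) are too large to guide practice, and we do not know the optimal dependence on $\Delta$ for the full problem.

## Appendix A. Support Results

For a set $S$ and any assignment $y$ to it, including one outside the support of $m$, let

$$
\rho_S(y)=Z(\delta_y\otimes m_{-S})/Z(m),\qquad \mu_i(a)=\rho_{\{i\}}(a)^{1/\beta}.
$$

**Lemma 8 (Updates).**

(a) We have $q_m(\theta_S=y)=\rho_S(y)m_S(y)^\alpha$. Replacing $m_S$ by $m'_S$ changes $\Phi$ by $\frac1\beta\log\sum_y\rho_S(y)m'_S(y)^\alpha$.

(b) For positive weights $c$, the function $\nu\mapsto\frac1\beta\log\sum_ac(a)\nu(a)^\alpha$ is maximized at $\nu\propto c^{1/\beta}$, with value $\log\sum_ac(a)^{1/\beta}$. Conditioning this maximizer on a set of mass $s$ lowers the value by $\log(1/s)$.

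(c) If $\lambda\ge1$, $\varepsilon\le1$ and $m$ is an $(\varepsilon,1)$-local optimum, then $|\sqrt{\mu_i(a)}-\sqrt{m_i(a)}|\le\sqrt{2\varepsilon}$ for all $i,a$.

(d) Suppose $\beta f(y,\theta_{-S})\ge\beta f(\theta)+g$ for all $\theta$ in an event $E$. Let $E_S$ be the projection of $E$ to $S$. Then

$$
q_m(E)\le e^{-g}\rho_S(y)\sum_{\theta_S\in E_S}m(\theta_S)^\alpha.
$$

The last sum is at most $|E_S|^\beta$.

*Proof.* Part (a) is the definition, and (b) is Hölder's inequality followed by substitution.

For (c), part (b) gives $\sum_a\mu_i(a)\le e^\varepsilon$, and part (a) gives $\sum_a\mu_i(a)^\beta m_i(a)^\alpha=1$. For $\beta\le1/2$, weighted AM–GM gives $2\beta\sqrt{xy}+(1-2\beta)y\ge x^\beta y^\alpha$. Equivalently,

$$
\beta(\sqrt x-\sqrt y)^2\le\beta x+\alpha y-x^\beta y^\alpha.
$$

Take $x=\mu_i(a)$ and $y=m_i(a)$, and sum over $a$. The right side sums to at most $\beta(e^\varepsilon-1)\le2\beta\varepsilon$.

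For (d), insert the hypothesis into (2.1) and sum over all $\theta_{-S}$. The last claim is Hölder's inequality. ∎

**Lemma 9 (Sampling and counting).** Consider a positive graphical model of degree at most $\Delta$ on alphabets of size at most $N$. Suppose that changing one neighbor changes each single-variable conditional by at most $1/(2\Delta)$ in total variation. Then the Gibbs sampler is within $\delta$ of its target after $\lceil2D\log(D/\delta)\rceil$ steps. The normalizing constant can be estimated within $e^{\pm\zeta}$, with probability $1-\delta$, in time $P=\mathrm{poly}(D,N,1/\zeta,\log(1/\delta))$.

Consequently, if every variable outside a set $R$ is $\frac1{4\Delta}$-weak for $m$, then $Z(m)$ and all $q_m(\theta_S)$ can be estimated in this sense in time $N^{|R\cup S|}P$.

*Proof.* In one coupled step, a single disagreement disappears with probability $1/D$ and creates at most $1/(2D)$ new ones in expectation. Path coupling (Bubley and Dyer, 1997) gives the mixing bound.

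The hypothesis survives conditioning on values. Following Jerrum et al. (1986), fix the variables one at a time at their most frequently sampled values. With high probability each chosen value has conditional probability at least $1/(2N)$, so sampling estimates it within $e^{\pm\zeta/D}$. Divide the weight of the final configuration by the product of these estimates.

Every conditional of an $s$-weak variable is within $s$ of $m_i$ in total variation. The last claim follows by enumerating $\theta_{R\cup S}$. ∎

## Appendix B. Proofs of Section 4.1

**Proof of Proposition 2.** Fix $i$. On the support of $m_{B_i}$, define

$$
v(\theta_{B_i})=\frac{q_m(\theta_{B_i})}{(1+2\gamma)m(\theta_{B_i})}\in(0,1].
$$

Balance gives $\mathbb E_m[1-v\mid\theta_j]\le4\gamma$ for each $j\in B_i$. Since $1-v\ge0$, conditioning on each further coordinate costs at most a factor $1/\tau$. Hence

$$
\mathbb E_m[1-v\mid\theta_J]\le4\gamma\tau^{2-k}\qquad\text{for }J\subseteq B_i,\ |J|\le k-1.\tag{B.1}
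$$

For values $a,a'$ of $\theta_i$ and an assignment $y$ to $\partial i$, put $\psi(y)=\log v(a',y)-\log v(a,y)$. By the Markov property, $\psi(y)$ is $\beta[f(a',y)-f(a,y)]$ plus a constant. It is therefore a sum of functions of at most $k-1$ coordinates of $y$.

Fix $a$ and $y^*$. Let $y^J$ agree with $y^*$ on $J$ and with $y$ elsewhere. Mixed differences of $\psi$ of order $k$ or more vanish, so Möbius inversion gives

$$
\psi(y^*)=\sum_{\substack{I\subseteq\partial i\\|I|\le k-1}}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}\psi(y^J).
$$

There are at most $(3\Delta)^{k-1}$ terms. Exponentiate and discard the denominators, each of which is at most one. Then $e^{\psi(y^*)}$ is bounded below by a product with one factor per term. The factor is $v(a',y^J)$ for a positive sign and $v(a,y^J)$ for a negative sign. A product of numbers $v_l\in[0,1]$ is at least $1-\sum_l(1-v_l)$.

Now average over $(a',y)\sim m_{B_i}$. A positive term fixes the $|J|\le k-1$ coordinates in $J$. A negative term has $|J|\le k-2$ and fixes $J\cup\{i\}$. So (B.1) applies to every factor, and

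$$
\frac{m_i(a)}{q_m(a\mid y^*)}=\mathbb E_{a'}\,e^{\psi(y^*)}\ge1-(3\Delta)^{k-1}\cdot4\gamma\tau^{2-k}=1-\frac1{18\Delta}.
$$

The reciprocal is at most $1+1/(16\Delta)$. ∎

Condition (4.1) is equivalent to

$$
\gamma/\beta\ge4\Delta\log(1/\tau).\tag{B.2}
$$

It remains true when $\beta$ is decreased.

**Lemma 10 (Repair).** Assume (B.2). Let $m$ be $\tau$-regular, with every variable outside a given set $R$ being $\frac1{10\Delta}$-weak. Run Algorithm 1 with estimates accurate within $e^{\pm\beta/4}$. It returns a balanced $\tau$-regular $m'$ with $\Phi(m')\ge\Phi(m)$. It can be implemented with failure probability $\delta$ in time $N^{|R|+O(\Delta)}\mathrm{poly}(D,1/\beta,\log(1/\delta))$.

*Proof.* Each pin or deletion shrinks a support, so there are at most $ND$ of them. Conditioning preserves $\tau$-regularity. Since $\beta\le\gamma/4$, the output is balanced. For the same reason, the true ratio $q_m/m$ exceeds $1+\gamma$ at a pin and is below $1-\gamma$ at a deletion.

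*The objective does not decrease overall.* By (2.3) and (B.2), a pin gains at least

$$
\frac{\log(1+\gamma)}\beta-(\Delta+1)\log\frac1\tau\ge0.
$$

Deleting a value of current mass $p$ gains at least

$$
\frac1\beta\log\frac{1-(1-\gamma)p}{(1-p)^\alpha}\ge\Big(\frac\gamma\beta-1\Big)\log\frac1{1-p},
$$

because $1-(1-\gamma)p\ge(1-p)^{1-\gamma}$.

A freeze selects a value with $q_m(\theta_j)/m_j(\theta_j)\ge e^{-\beta}$, so it loses at most $1+\log(1/\tau)$. Each variable is frozen at most once. When $j$ is frozen, the factors $1-p$ from its deletions have product below $1/2$. Those deletions have therefore gained at least

$$
(4\log(1/\tau)-1)\log2\ge1+\log(1/\tau),
$$

which pays for the freeze.

*The estimates can be computed.* Shrinking the support of another variable preserves the weakness of $i$, and a point mass is $0$-weak. Suppose $i$ is $s$-weak and $m_i(A)\ge1/2$. Then

$$
q_m(A\mid\theta_{-i})\ge1-(1+s)(1-m_i(A))\ge(1-s)m_i(A).
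$$

So after conditioning on $\theta_i\in A$, variable $i$ is $\frac{2s}{1-s}$-weak.

Throughout the algorithm, each factor is a point mass or is the input factor conditioned on a set of mass at least $1/2$. The only exception is a single variable about to be frozen. Hence all variables outside $R$, except possibly that one, are $\frac1{4\Delta}$-weak. Lemma 9 provides the estimates. ∎

**Proof of Theorem 3.** We maintain that $m$ is $\tau$-regular and balanced after every repair. By Proposition 2, all variables are then $\frac1{16\Delta}$-weak. With Lemma 9, this proves claim 3.

*Step 1 of the algorithm.* At parameter $\beta'$,

$$
\frac{q_m(a\mid\theta_{-i})}{m_i(a)}\propto\exp\big(\beta'[f(a,\theta_{-i})-\log m_i(a)]\big).
$$

The bracket has oscillation at most $L+\log(1/\tau)$. So increasing $\beta'$ by $\beta/M$ multiplies the ratio by at most $e^{1/(40\Delta)}$. The ratio is one at $\beta'=0$, and

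$$
\Big(1+\frac1{16\Delta}\Big)e^{1/(40\Delta)}\le1+\frac1{10\Delta}.
$$

Thus Lemma 10 applies at each stage with $R=\varnothing$.

The objective at parameter $\beta'$ is $\frac1{\beta'}\log\mathbb E_m[(e^f/m)^{\beta'}]$. It is nondecreasing in $\beta'$ and tends to $\mathrm{ELBO}(m)$ as $\beta'\to0$. So step 1 ends with $\Phi(m)\ge\mathrm{ELBO}(m^0)$.

*The search in step 2.* For $|S|\le r$, let $R=\bigcup_{i\in S}B_i$. Changing $m_S$ does not affect the weakness of variables outside $R$. By Lemma 9 we can estimate all $\rho_S(y)$ within $e^{\pm\beta\varepsilon/8}$. Lemma 8(a) then gives an estimated gain $\widehat g(m'_S)$ that is uniformly within $\varepsilon/8$ of the true gain.

Start from a maximizer of $\widehat g$ and process its factors in turn. Replace each by its best response to the others, and then condition it on its values of mass at least $\tau$. By Lemma 8(b), the total loss is at most $2rN\tau=\varepsilon/8$. So some $\tau$-regular update is within $\varepsilon/8$ of the maximum.

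For $r=1$ this update is explicit. For $r>1$, search a net of $\tau$-regular factors that approximates every such factor, on the same support, within $e^{\pm\varepsilon/(8r\lambda)}$. The net has polynomial size for fixed $N$, and rounding to it loses at most $\varepsilon/8$.

If no candidate has estimated gain $\varepsilon/2$, then every true gain is at most $\varepsilon/2+3\varepsilon/8$. This proves claim 1.

*Progress.* An accepted update gains at least $3\varepsilon/8$. Lemma 10 applies with the set $R$ above, so the repair keeps this gain. This proves claim 2. Since $\min f\le\Phi\le\max f+D\log N$, there are at most $3(L+D\log N)/\varepsilon$ updates. A union bound over the polynomially many estimates completes the proof. ∎

**Proof of Corollary 4.** We may assume $\Delta\le D$. Split $[-1,1]$ into $N=\lceil8G(\Delta+1)D/\varepsilon\rceil$ equal cells, and let $f^N$ evaluate $f$ at cell midpoints. There are at most $(\Delta+1)D$ terms, so $\|f-f^N\|_\infty\le\varepsilon/4$. The two objectives therefore differ uniformly by at most $\varepsilon/4$.

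For $f^N$, averaging a factor within cells cannot decrease $\Phi$, by concavity of $x^\alpha$. On cellwise constant factors, $\Phi$ is the discrete objective plus a constant. So a discrete $(\varepsilon/2,1)$-local optimum gives an $(\varepsilon,1)$-local optimum for $f$. Apply Theorem 3. ∎

**Proof of Corollary 5.** Let $q$ maximize (1.1), and let $m$ be the product of its marginals. By (2.2), $q=q_m$ and $m$ maximizes $\Phi$. So (2.4) holds with $\varepsilon=0$ for all $S$.

Take $\gamma=1/(216\Delta^2)$ and $\tau=(\delta\gamma/(DN))^2$. Then (B.2) holds for large $C$. Let $A$ be the event that $m_i(\theta_i)\ge\tau$ for all $i$, and let $m'$ and $q'=q_{m'}$ be $m$ and $q$ conditioned on $A$. We have $q(A^c)\le DN\tau\le\delta\gamma^2$. On $A$,

$$
q'(\theta_{B_i})\le\frac{\tau^{-\beta(\Delta+1)}}{1-\gamma^2}\,m(\theta_{B_i})\le(1+2\gamma)m'(\theta_{B_i}).
$$

Applying (2.4) to pairs gives

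$$
q'(\theta_j)\ge m_j(\theta_j)-DN\big(m_j(\theta_j)\tau\big)^\alpha\ge(1-DN\tau^{1-2\beta})\,m_j(\theta_j)\ge(1-\gamma)^2m'_j(\theta_j).
$$

So $m'$ is balanced and $\tau$-regular. Apply Proposition 2 and Lemma 9. ∎

## Appendix C. Proofs of Section 4.2

**Proof of Theorem 6.** The model has a chain of sites, one per clause, each either off or set to a literal. If the formula is unsatisfiable, local optimality forces every site to be rarely on. In that state it also forces every value to keep some mass, so a satisfying assignment, if there were one, would dominate $q_m$.

By the standard linear-size transformation (Tovey, 1984), assume that clauses have at most three literals and that each Boolean variable occurs in at most three clauses. Append $k$ single-literal clauses on fresh variables. Let $T$ be the number of clauses.

*Parameters.* Let $\kappa=\max(k-2,1/3)$, and let $c_0>0$ be small depending on $k$. Let $z$ be the largest integer power of $1/2$ with $z^\kappa\le c_0\beta$. Set

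$$
\varepsilon_0=\frac{\chi z}{100},\qquad \chi=\begin{cases}27^{-(1+\lambda)},&k=2,\\1,&k\ge3.\end{cases}
$$

For small $c_k$, condition (4.2) implies $\varepsilon\le\varepsilon_0$. Let $W=C_kT(1+\lambda)$ with $C_k$ large, and note that $\log(1/\varepsilon_0)=O_k(1+\lambda)$.

*Construction.* Site $t$ has a variable $a_t$, equal to $0$ or to a literal of clause $t$. Let $n_t=\mathbf 1\{a_t\ne0\}$, and let $\Gamma_t$ count the sites whose literal is the negation of $a_t$. Put $l=\max(k-1,2)$ and $T'=T-l+1$. Define

$$
w_t=n_t\cdots n_{t+l-1},\qquad w=w_{T'},\qquad P_t=T'+2-t.
$$

For $k\ge3$, let

$$
U=w-\sum_{t=2}^{T'}P_t(1-n_{t-1})w_t-(T+1)\sum_{t\le T'}w_t\Gamma_t.
$$

For $k=2$, add variables $h_2,\dots,h_{T'}\in\{0,1\}$ and let

$$
U=w+\sum_{t=2}^{T'}P_tg_t-(T+1)\sum_t\Gamma_t,\qquad g_t=n_{t-1}n_t-n_th_t-(n_{t-1}+n_{t+1})(1-h_t).
$$

If $h_t=1$ then $g_t=-n_t(1-n_{t-1})$. If $h_t=0$ then $g_t=-n_{t-1}(1-n_t)-n_{t+1}$. So $g_t\le0$ always, and $g_t=-1$ when $(1-n_{t-1})w_t=1$.

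In both cases set

$$
f=(1+\lambda)WU+\log z\sum_tn_t.
$$

This model has order $k$ and degree bounded in terms of $k$.

Let $M_t$ be the move that sets $a_t=0$ and, if $h_t$ exists, sets $h_t=1$. We use three properties.

- **(P1)** $U\le w$. If the formula is satisfiable, some configuration $\theta^*$ has $U=1$.
- **(P2)** $M_t$ does not decrease $U$ unless $t$ is *blocked*. For $t<T'$, this means $n_{t+1}=\dots=n_{t+k-1}=1$. For $t\ge T'$, it means $w=1$.
- **(P3)** If the formula is unsatisfiable and $w=1$, some $M_t$ increases $U$ by at least one.

For (P1), choose a true literal in each clause and set all $h_t=1$. For (P2), the only term that $M_t$ can decrease is the one with weight $P_{t+1}$ when $t<T'$, and the term $w$ when $t\ge T'$. The decrease is at most $P_{t+1}$ or $1$, respectively, and it occurs only when $t$ is blocked.

For (P3), suppose first that all sites are on. Then $\Gamma_t\ge1$ for some original clause $t$, and $M_t$ gains at least $T+1-P_{t+1}\ge1$. Otherwise the final run of on sites starts at some $s\in[2,T']$, and $M_s$ gains at least $P_s-P_{s+1}=1$.

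Let $m$ be an $(\varepsilon,k)$-local optimum and $q=q_m$. Then $\rho_S\le e^{\beta\varepsilon}\le2$ for $|S|\le k$. Call site $t$ *light* if $m_t(a)\le4z$ for every literal $a$. We show that the formula is unsatisfiable exactly when all sites are light.

*Unsatisfiable formulas.* Suppose some site is not light. Let $t$ be the last such site, with $m_t(a)>4z$. By (P2) and Lemma 8(d), applied with $g=\beta\log(1/z)$,

$$
q(a_t=a,\ t\text{ not blocked})\le(2ze^\varepsilon)^\beta m_t(a)^\alpha.
$$

If $t<T'$, the later sites are light, so (2.4) gives

$$
q(a_t=a,\ t\text{ blocked})\le e^{\beta\varepsilon}m_t(a)^\alpha(12z^\alpha)^{k-1}\le12^kc_0\beta\,(ze^\varepsilon)^\beta m_t(a)^\alpha.\tag{C.1}
$$

Here we used $\alpha(k-1)-\beta=k-1-k\beta\ge\kappa$, which follows from $\lambda\ge k$.

If $t\ge T'$, then (P3) and Lemma 8(d) give $q(w=1)\le16Te^{-W}$. Since $z^\beta m_t(a)^\alpha\ge z$, the last bound in (C.1) holds here too when $C_k$ is large.

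Add the two probabilities and use Lemma 8(a):

$$
\mu_t(a)\le2ze^\varepsilon(1+12^kc_0\beta)^{1/\beta}\le3z.
$$

Lemma 8(c) now gives $m_t(a)\le(\sqrt{3z}+\sqrt{z/50})^2<4z$, a contradiction.

*Satisfiable formulas.* Suppose all sites are light. We first show that every value has mass at least $\varepsilon_0$. By (2.4), any $j\le k$ given sites are all on with probability at most $2(12z^\alpha)^j$.

For each $t$, we construct an event $E_t$ on which changing $a_t$ leaves $U$ unchanged, and such that

$$
q(E_t)^{1/\beta}\ge0.9\chi.\tag{C.2}
$$

Let $k\ge3$. Each of the $O_k(1)$ terms of $U$ that involve $a_t$ contains a product $w_s$. Choose $k-2$ sites other than $t$ in that product. Let $E_t$ be the event that none of the chosen sets is entirely on. On $E_t$, all these terms vanish for every value of $a_t$. Moreover,

$$
q(E_t^c)=O_k(z^{\alpha(k-2)})=O_k((c_0\beta)^\alpha)=O_k(\sqrt{c_0}\,\beta),
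$$

since $\alpha\ge1/2$ and $\beta^{-\beta}\le2$. This gives (C.2) for small $c_0$.

Let $k=2$. Each site is on with probability at most $24z^\alpha\le24c_0\beta$. When $n_{t-1}=n_t=n_{t+1}=0$, the value of $h_t$ does not affect $f$. Lemma 8(d) gives $\mu_{h_t}(y)\ge0.45$ for both values $y$, and Lemma 8(c) gives $m_{h_t}(y)\ge1/3$.

Let $E_t$ require two things. First, all sites within distance two of $t$, and all sites whose clause shares a variable with clause $t$, are off. This has probability $1-O(c_0\beta)$. Second, $(h_{t-1},h_t,h_{t+1})=(1,0,1)$, where these variables exist. Given the first requirement, they are independent with laws proportional to $m^\alpha$. So the second requirement has conditional probability at least $1/27$. On $E_t$, switching site $t$ on leaves $g_{t-1}=g_t=g_{t+1}=0$ and changes no other term. This proves (C.2).

In both cases, Lemma 8(d) with $g=\beta\log z$ gives $\mu_t(a)\ge\frac z4\,q(E_t)^{1/\beta}\ge20\varepsilon_0$ for every value $a$. By Lemma 8(c), $m_t(a)\ge\varepsilon_0$.

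There are at most $2T$ variables and $8^T$ configurations. By (P1),

$$
Z(m)\,q(\theta^*)\ge e^W\varepsilon_0^{3T}\ge8^T\ge Z(m)\,q(w=0)
$$

for large $C_k$. Since $w=1$ at $\theta^*$, it follows that $q(w=1)\ge1/2$. But $q(w=1)\le q(n_T=1)\le24z^\alpha<1/2$. This contradiction completes the proof. ∎

## Appendix D. Proofs of Section 4.3

**Proof of Theorem 7, part 1.** We work on the support of $m$.

*A one-sided bound on the interactions.* Let $F_S(\theta_S)=\mathbb E_m[f\mid\theta_S]-\mathbb E_mf$. Conditioning on the values of an edge changes the ELBO by $F_{ij}-H(m_i)-H(m_j)$. Since $m$ is settled, $F_{ij}\le2\log(1/\tau)$.

Let $p=m_i(a)<1$, and let $H_2$ denote binary entropy. Conditioning on $\theta_i\ne a$ changes the ELBO by

$$
-\frac{p\,(F_i(a)-H(m_i))+H_2(p)}{1-p}.
$$

This is nonpositive, so $F_i(a)\ge-H_2(p)/p\ge-\log(e/\tau)$. If $p=1$, then $F_i(a)=0$.

The function $\bar f_{ij}=F_{ij}-F_i-F_j$ therefore has zero conditional means and is at most $4\log(e/\tau)$. Also, $f-\sum_{i\sim j}\bar f_{ij}$ is a sum of one-variable terms. Set

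$$
u=4\beta\log(e/\tau)\le\frac1{10\Delta},\qquad K_{ij}=e^{\beta\bar f_{ij}-u}\in(0,1].
$$

Jensen's inequality gives $\mathbb E_{m_j}[1-K_{ij}(a,\cdot)]\le u$ for every $a$.

*Every iterate can be sampled.* Let $\mathcal V$ be the set of tuples $\nu=(\nu_i)$ of probability vectors with $\frac12\le\nu_i/m_i\le2$. Let $q^\nu\propto\prod_i\nu_i\prod_{i\sim j}K_{ij}$.

In this model, or in any model obtained by removing edges, a single-variable conditional has normalizer at least $1-2\Delta u\ge4/5$. It is therefore at most $\frac52m_i$. Restoring one edge moves it by at most $\frac52u$ in total variation. So changing one neighbor moves it by at most $5u\le1/(2\Delta)$, and Lemma 9 applies.

We have $q_i^\nu\propto\nu_iC_i$, where $C_i(a)$ is the expectation of $\prod_{j\in\partial i}K_{ij}(a,\theta_j)$ in the model without $i$. Thus $C_i\in[1-\frac52\Delta u,1]\subseteq[3/4,1]$. The Sinkhorn update replaces $\nu_i$ by the distribution proportional to $\nu_im_i/q^\nu_i$, that is, to $m_i/C_i$. Its ratio to $m_i$ lies in $[3/4,4/3]$. So the iterates stay in $\mathcal V$, even when $q_i^\nu$ is estimated within $e^{\pm\zeta}$ for $\zeta\le1/10$.

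By Brouwer's theorem, the simultaneous exact update has a fixed point $\nu^\star\in\mathcal V$. The distribution $q^{\nu^\star}$ has marginals $m_i$. On distributions with these marginals, the objective in (4.3) is a constant minus $(1+\lambda)\mathrm{KL}(q\|q^{\nu^\star})$. Hence $q^{\nu^\star}=q^\star$.

*Convergence.* For $\nu\in\mathcal V$, adding the reverse divergence gives

$$
\mathrm{KL}(q^\star\|q^\nu)\le\sum_i\big\langle\log(\nu_i^\star/\nu_i),\,m_i-q_i^\nu\big\rangle\le\log4\sum_i\|m_i-q_i^\nu\|_1.\tag{D.1}
$$

In particular, the divergence at $\nu=m$ is at most $3D$. By substitution, an estimated update at $i$ lowers it by at least $\mathrm{KL}(m_i\|q_i^\nu)-2\zeta$.

Take $\delta\le1$ and $\zeta=\delta^2/(10^3D^2)$. Update any coordinate whose estimated $\ell_1$ error exceeds $\delta/(4D)$. By Pinsker's inequality, each update lowers the divergence by at least $\delta^2/(60D^2)$. The procedure stops after $O(D^3/\delta^2)$ updates, and the right side of (D.1) is then at most $\delta$. ∎

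**Proof of Theorem 7, part 2.** Let $\sigma$ map half of the $N$ values to $1$ and half to $-1$. On a graph of maximum degree $\Delta$, take

$$
f=-J\sum_{i\sim j}\sigma(\theta_i)\sigma(\theta_j),\qquad J=\frac{2(1+\lambda)}\Delta\le2\log N.
$$

The uniform $m$ is settled. Conditioning on an edge gains at most $J-2\log N\le0$, and deleting a value only loses entropy.

By symmetry, $q^\star=q_m$. Its image under $\sigma$ is the zero-field antiferromagnetic Ising model with coupling $K=2/\Delta$. A sampler for all these models gives a fully polynomial randomized approximation scheme for their partition functions: remove the edges one at a time, and estimate each ratio of partition functions as an expectation of $e^{K\sigma_i\sigma_j}$.

Sly and Sun (2014) proved that no such scheme exists on $\Delta$-regular graphs when $(\Delta-1)\tanh K>1$, unless $\mathrm{NP}=\mathrm{RP}$. This inequality holds for $K=2/\Delta$ and every $\Delta\ge3$. ∎
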